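# A zero–one law for demand feedback in mixed routing games with a common origin and destination

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the quasi-variational model of the mixed equilibrium, the travel demands of group users (Nash players) and individual users (Wardrop players) are Lipschitz functions of the equilibrium flow. We ask how large the Lipschitz constant $\nu$ may be if link flows are to be unique and continuous in time. Here $\nu$ compares the total change of the demands with the largest change of a link flow. We consider uncapacitated networks whose users share one origin, one destination and the same increasing convex link costs of degree at most $p$.

Without group users, every $\nu<1$ is admissible. We prove that this remains true on series-parallel networks if the costs are affine, or if there is one group user and $p\le3$. No positive $\nu$ is admissible for all series-parallel networks with one group user and $p>3$, or with two group users and $p>1$. None is admissible for all networks with one group user, even with affine costs. In these three cases there are games with $O(\log(1/\nu))$ links which have unique link flows for every fixed demand, but infinitely many time-dependent equilibria, none of them continuous. A numerical example is included.

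**Keywords:** Nash equilibrium, Wardrop equilibrium, elastic demand, quasi-variational inequality, series-parallel network

## 1 Introduction

Many networks carry both the traffic of large operators, each minimizing its total cost, and the traffic of small users, who simply take a cheapest path. The resulting mixed equilibrium was introduced by Harker [7] and developed in [4]. Scrimali [14] let the data vary in time and let the travel demands depend on the equilibrium itself. This leads to the problem

$$
\text{Find } x^*\in K(x^*):\quad \int_0^T\langle F(t,x^*(t)),x(t)-x^*(t)\rangle\,dt\ge0,\quad\forall x\in K(x^*). \tag{1}
$$

The existence theorem of [14] requires the demand to be Lipschitz in the flow, but the size of the constant $\nu$ plays no role there. The numerical scheme of [14], on the other hand, relies on a continuous curve of equilibria. We ask how small $\nu$ must be to guarantee such a curve, and only one. The general theory [12] asks for the feasible set to move slowly in relation to the condition number of a strongly monotone operator, so its bound depends on the cost coefficients. We look for bounds that do not.

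For uncapacitated networks with a common origin and destination, the answer is given by the following table. Here $N$ is the number of group users and $p$ bounds the degree of the costs. The entry 1 means that every game of the family with $\nu<1$ has unique and continuous link flows. The entry 0 means that, for every $\nu>0$, some game of the family has infinitely many solutions and no continuous one.

| Networks and costs | $N=0$ | $N=1$ | $N\ge2$ |
|---|:-:|:-:|:-:|
| series-parallel, $p=1$ | 1 | 1 | 1 |
| series-parallel, $1<p\le3$ | 1 | 1 | 0 |
| series-parallel, $p>3$ | 1 | 0 | 0 |
| all networks, any $p\ge1$ | 1 | 0 | 0 |

The first column follows from a theorem of Englert, Franke and Olbrich [6]: in a single-commodity Wardrop equilibrium, no link flow changes by more than the demand does. The other two columns rest on three contributions.

1. We extend the bound of [6] to one group user and $p\le3$ on series-parallel networks. Toso et al. [15] proved Lipschitz dependence on the share of the group under strong monotonicity, with a constant depending on the instance. On series-parallel networks we obtain a universal constant.

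2. For affine costs on series-parallel networks, we write the mixed equilibrium with any number of groups as an explicit average of Wardrop equilibria. This is closely related to Huang's construction of equilibria for atomic players with affine costs [9].

3. In each case marked 0, we show that a change of demand can be amplified exponentially in the number of links. Exponential effects are known for Wardrop users with two origin-destination pairs [11]. Here all users have the same paths and the same link costs.

Uniqueness for *fixed* demands has been studied through the topology [3, 13] and through the curvature of the costs [1, 8]. Our examples all have that property, so their multiplicity is due to the feedback alone.

Section 2 sets up the model. Section 3 bounds the response of the flows to the demands, and Section 4 deduces uniqueness and continuity. Section 5 contains the negative results, one of which uses the numerical example of Section 6. Section 7 lists some open questions.

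## 2 Mixed equilibrium with demand feedback

We consider a finite directed network with link set $\mathcal L$, origin $O$ and destination $D$. Let $\mathcal P$ be the set of simple paths from $O$ to $D$, and assume that each link lies on one of them. The network is *series-parallel* if it is a single link, or a series or parallel composition of two series-parallel networks. In that case we fix one such decomposition and call its members *subnetworks*. The *depth* $h$ is the largest number of parallel compositions that contain one link.

Classes $1,\dots,N$ are group users, and class $N+1$ consists of the individual users. Class $i$ sends $x_{r,i}\ge0$ along the path $r$. Its flow on the link $a$ is $z_{a,i}=\sum_{r\ni a}x_{r,i}$. We set $z_a=(z_{a,1},\dots,z_{a,N+1})$ and $f_a=\mathbf 1^Tz_a$. The index $a$ is dropped when the link is fixed.

For real $p\ge1$, let $\mathcal C_p$ be the set of nonnegative functions $c\in C^1[0,\infty)\cap C^2(0,\infty)$ such that

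$$
c'(f)>0,\qquad 0\le fc''(f)\le(p-1)c'(f)\qquad\text{for } f>0 .
$$

We call them costs of *degree at most* $p$. They include the nonconstant polynomials of degree at most $p$ with nonnegative coefficients. A link with cost $c$ has, for class $i$, the *length*

$$
\ell_i=c(f)+z_ic'(f)\quad(i\le N),\qquad \ell_{N+1}=c(f).
$$

Let $F_{r,i}=\sum_{a\in r}\ell_{a,i}$. The cost $\sum_az_{a,i}c_a(f_a)$ of group $i$ is convex in its own flow, with gradient $(F_{r,i})_r$. The Nash and Wardrop conditions therefore take the same form.

**Definition 1** *A static equilibrium for $d\in\mathbb R_+^{N+1}$ is a flow in which each class $i$ ships $d_i$ and uses only paths that are shortest for the lengths $\ell_{a,i}$.*

Static equilibria exist, since they solve a continuous variational inequality on a compact convex set. At such an equilibrium, let $\lambda_i$ be the distance from $O$ for class $i$, and let $\lambda_{a,i}$ be its increment from the tail to the head of $a$. Then

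$$
\sigma_{a,i}:=\ell_{a,i}-\lambda_{a,i}\ge0,\qquad \sigma_{a,i}z_{a,i}=0. \tag{2}
$$

In particular, a path is shortest for class $i$ whenever all its links carry that class.

For the time-dependent model we assume:

a) $c_a(t,\cdot)\in\mathcal C_p$ for all $t\in[0,T]$, and $c_a$ and $\partial c_a/\partial f$ are continuous in $(t,f)$;

b) the demand $\delta:[0,T]\times\mathbb R_+^{\mathcal L}\to\mathbb R_+^{N+1}$ is continuous;

c) $\|\delta(t,f)-\delta(t,\tilde f)\|_1\le\nu\|f-\tilde f\|_\infty$ for all $t,f,\tilde f$, where $\nu<1$.

Writing $f^*$ for the total link flows of $x^*$, we put

$$
K(x^*)=\Big\{x\in L^2:\ x(t)\ge0,\ \sum_{r\in\mathcal P}x_{r,i}(t)=\delta_i(t,f^*(t))\ \ \forall i,\ \text{a.e. } t\Big\}.
$$

This is the model of [14] with a common origin and destination, unit service rates and no capacity bounds. The demand depends on link flows because path flows need not be unique, even for $N=0$.

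If $x^*\in K(x^*)$, then $\|f^*(t)\|_\infty\le\|\delta(t,0)\|_1+\nu\|f^*(t)\|_\infty$. Hence $x^*$ is bounded and the integral in (1) is defined. Moreover, $x^*$ solves (1) if and only if

$$
x^*(t)\text{ is a static equilibrium for }\delta(t,f^*(t))\text{ for a.e. } t. \tag{3}
$$

Indeed, (3) makes the integrand nonnegative. If (3) fails, then on a set of positive measure one class uses one path while another fixed path is shorter. Moving that flow violates (1).

When two static equilibria for the same costs are compared, the second is marked by a tilde, and $\Delta$ denotes the second value minus the first. The next lemma collects known facts: see [6] and [5] for (i), and [1, 8, 15] for the argument in (ii).

**Lemma 1** *Let the costs belong to $\mathcal C_p$.*

*(i) If $N=0$, then $|\Delta f_a|\le|\Delta d|$. On a series-parallel network, $\Delta d\ge0$ also implies $\Delta f_a\ge0$.*

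*(ii) If $p\le2$, then $d$ determines all the vectors $z_a$, for every $N$.*

Proof. (i) By (2), $\Delta\lambda_{a,1}$ has the strict sign of $\Delta f_a$ whenever $\Delta f_a\ne0$. After reversing the links with $\Delta f_a<0$, the numbers $|\Delta f_a|$ thus form an acyclic flow of value $|\Delta d|$. It splits into simple paths between the terminals, which gives the bound. In a series-parallel network every simple undirected path from $O$ to $D$ respects the orientation, by induction on the decomposition. This gives the second claim.

(ii) On a link with $f>0$, take a variation $\dot z\ne0$ and put $s=(\sum_{i\le N}\dot z_i^2)^{1/2}$. Then

$$
\langle\dot\ell,\dot z\rangle=c'(\dot f^2+s^2)+c''\dot f\sum_{i\le N}z_i\dot z_i\ \ge\ c'(\dot f^2+s^2-|\dot f|s)>0 .
$$

So $\langle\Delta\ell_a,\Delta z_a\rangle>0$ unless $\Delta z_a=0$. Two equilibria for the same demand satisfy $\sum_a\langle\Delta\ell_a,\Delta z_a\rangle\le0$. $\square$

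## 3 The response of the flows to the demands

We begin with a change of variables that decouples the classes when costs are affine. Set $w_j=1/(j(j+1))$ for $j\le N$ and $w_{N+1}=1/(N+1)$, so that $\sum_j w_j=1$. On each link define

$$
u_j=(j+1)z_j+\sum_{i>j}z_i\quad(j\le N),\qquad u_{N+1}=z_{N+1},
$$

$$
v_j=w_ju_j,\qquad \phi_j=w_j\Big(j\ell_j-\sum_{i<j}\ell_i\Big)=w_j\big(c+(u_j-f)c'\big).
$$

We write $v=Uz$. The matrix $U$ is invertible and nonnegative, and its columns sum to 1. Thus $\mathbf 1^Tv=f$. Differentiation at $f>0$ gives

$$
\frac{\partial\phi}{\partial v}=c'\,(I+q\mathbf 1^T),\qquad q_j=w_j(u_j-f)\frac{c''}{c'},\qquad \mathbf 1^Tq=0. \tag{4}
$$

Both transformations are triangular. The classes after the $m$-th are absent from a link exactly when $v_j=0$ for $j>m$. Two paths have equal lengths for the first $m$ classes exactly when they have equal sums of $\phi_1,\dots,\phi_m$.

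Let now $N=1$ and $\kappa=(p-1)/2$. Then $v=(z_1+z_2/2,\ z_2/2)$ and $\phi=(\ell_1/2,\ \ell_2-\ell_1/2)$. Put

$$
B=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad E_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad E_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
$$

Formula (4) becomes

$$
\frac{\partial\phi}{\partial v}=c'(I+\theta B),\qquad\theta=\frac{z_1c''}{2c'}\in[0,\kappa]. \tag{5}
$$

We shall use that $B^2=0$ and that the adjugate of a $2\times2$ matrix is linear, with $\operatorname{adj}B=-B$ and $\operatorname{adj}E_1=E_2$. Consider the convex cone

$$
\mathcal K=\{\alpha(I-\theta B)+gE_1:\ \alpha,g\ge0,\ 0\le\theta\le\kappa\}.
$$

Its elements have determinant $\alpha^2+\alpha g(1+\theta)\ge\alpha^2$. They will serve as conductances for the potential drops $\Phi_a=(\lambda_{a,1}/2,\ \lambda_{a,2}-\lambda_{a,1}/2)$. The series and parallel calculus of matrices goes back to [2], and matrix conductances were applied to atomic routing in [10].

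**Lemma 2** *Let $N=1$, let the network be series-parallel and let the costs belong to $\mathcal C_p$. For any two static equilibria and any link $a$, there is $G_a\in\mathcal K$ with $\Delta v_a=G_a\Delta\Phi_a$.*

Proof. We first show that every static equilibrium satisfies

$$
\chi_a:=\sigma_{a,2}-\sigma_{a,1}\ge0 . \tag{6}
$$

If $z_{a,1}>0$, this follows from (2). If $z_{a,1}=0$, then $\chi_a$ is the increment of $\psi=\lambda_1-\lambda_2$ along $a$. Let $H$ be the largest subnetwork that contains $a$ and carries no group flow, and let $O_H,D_H$ be its terminals. The two lengths agree on $H$. If $H$ is the whole network, then $\psi\equiv0$.

Otherwise, by maximality, $H$ is composed in parallel with a subnetwork that carries group flow. Along a path of that flow from $O_H$ to $D_H$, each link $b$ has $\lambda_{b,1}=\ell_{b,1}\ge\ell_{b,2}\ge\lambda_{b,2}$. Hence $\psi(D_H)\ge\psi(O_H)$. Any path from $O$ to an inner node of $H$ passes through $O_H$ and then stays in $H$, so $\psi=\psi(O_H)$ at the inner nodes. This proves (6).

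Now fix the link. By (2) and (6),

$$
\Phi=\phi-\tfrac12\sigma_1\mathbf 1-\chi e_2,\qquad \chi v_2=0,\qquad \sigma_1>0\Rightarrow v=0 .
$$

If $\Delta v=0$, take $G_a=0$. If $\Delta v\neq0$, we claim that

$$
\Delta\Phi=R(I+\theta B)\Delta v+\tau e_2\quad\text{with } R>0,\ \ \theta\in[0,\kappa],\ \ \tau\Delta v_2\ge0. \tag{7}
$$

At most one of $\sigma_1,\tilde\sigma_1$ is positive, and by symmetry we may take $\tilde\sigma_1=0$. Then $\Delta\Phi=\Delta\phi-(\Delta\chi)e_2+\frac12\sigma_1\mathbf 1$. Integrating (5) along the segment from $v$ to $\tilde v$ shows that $\Delta\phi$ has the form (7) with $\tau=0$. The second term preserves this form, because $-\Delta\chi\,\Delta v_2=\tilde\chi v_2+\chi\tilde v_2\ge0$. If $\sigma_1>0$, then $\Delta v=\tilde v$, where $\tilde v_1\ge\tilde v_2\ge0$ and $\tilde v_1>0$. Thus

$$
\mathbf 1=\frac{\Delta v}{\tilde v_1}+\Big(1-\frac{\tilde v_2}{\tilde v_1}\Big)e_2,
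$$

and the third term also preserves the form (7).

If $\Delta v_2=0$, the first row of (7) shows that $G_a=E_1/(R(1+\theta))$ works. Otherwise $\tau=g\Delta v_2$ with $g\ge0$. The matrix $R(I+\theta B)+gE_2$ has positive determinant and its adjugate lies in $\mathcal K$. We take its inverse for $G_a$. $\square$

On $\mathbb R^2$ we use the hexagonal norm $|v|_*=\max\{|v_1|,|v_2|,|v_1+v_2|\}$, and we denote the induced matrix norm in the same way. Let

$$
\rho=\max_{0\le\omega\le1}\big(\omega+\kappa\omega(1-\omega)\big)=
\begin{cases}1&\text{if } p\le3,\\[1mm] \dfrac{(p+1)^2}{8(p-1)}&\text{if } p>3.\end{cases}
$$

**Theorem 1** *Let $N=1$, let the network be series-parallel of depth $h$ and let the costs belong to $\mathcal C_p$. Any two static equilibria satisfy, on every link,*

$$
|\Delta f_a|\le|\Delta v_a|_*\le\rho^h|U\Delta d|_*\le\rho^h\|\Delta d\|_1 .
$$

*In particular, $d$ determines all the vectors $z_a$, and $|\Delta f_a|\le\|\Delta d\|_1$ if $p\le3$.*

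Proof. The outer inequalities are immediate. For a subnetwork $H$, let $v_H$ be the image under $U$ of the class flows through $H$. Let $\Phi_H$ be the potential drop between its terminals.

We show by induction that $\Delta v_H=G_H\Delta\Phi_H$ for some $G_H\in\mathcal K$. Lemma 2 covers single links. Let $H$ be composed of $H_1$ and $H_2$, with matrices $G_k=\alpha_k(I-\theta_kB)+g_kE_1$. For a parallel composition take $G_H=G_1+G_2$. For a series composition with $\alpha_1+\alpha_2>0$ take

$$
G_H=G_1(G_1+G_2)^{-1}G_2=G_2(G_1+G_2)^{-1}G_1=\frac{(\det G_1)G_2+(\det G_2)G_1}{\det(G_1+G_2)}\in\mathcal K .
$$

Since $G_1\Delta\Phi_{H_1}=G_2\Delta\Phi_{H_2}=\Delta v_H$, we get $G_H(\Delta\Phi_{H_1}+\Delta\Phi_{H_2})=\Delta v_H$. For a series composition with $\alpha_1=\alpha_2=0$ take $G_H=\frac{g_1g_2}{g_1+g_2}E_1$, read as $0$ if $g_1=g_2=0$.

In a series composition $\Delta v_{H_1}=\Delta v_H$. It therefore suffices to prove that $|\Delta v_{H_1}|_*\le\rho|\Delta v_H|_*$ in a parallel composition. If $\alpha_1=\alpha_2=0$, then $\Delta v_{H_1}$ is $\Delta v_H$ times a number in $[0,1]$. Otherwise $\Delta v_{H_1}=Q\Delta v_H$, where

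$$
Q=G_1(G_1+G_2)^{-1}=\frac{(\det G_1)I+X}{\det G_1+\det G_2+\operatorname{tr}X},\qquad X=G_1\operatorname{adj}G_2 .
$$

Expanding the product, we find

$$
X=\alpha_1\alpha_2\big(I+(\theta_2-\theta_1)B\big)+\alpha_1g_2(I-\theta_1B)E_2+g_1\alpha_2E_1(I+\theta_2B).
$$

We compare the norm of each of the three matrices with its trace.

1. Since $|B|_*=1$, the matrix $I+(\theta_2-\theta_1)B$ has norm at most $1+\kappa$. Its trace is $2$.
2. The matrix $(I-\theta_1B)E_2$ sends $v$ to $v_2(-\theta_1,1+\theta_1)$. Its norm and its trace both equal $1+\theta_1$.
3. The matrix $E_1(I+\theta_2B)$ sends $v$ to $(v_1+\theta_2(v_1+v_2),0)$. Its norm and its trace both equal $1+\theta_2$.

Hence $|X|_*\le\operatorname{tr}X+(\kappa-1)\alpha_1\alpha_2$. Using $\det G_2\ge\alpha_2^2$, we obtain

$$
|Q|_*\le1+\frac{(\kappa-1)\alpha_1\alpha_2-\alpha_2^2}{\det(G_1+G_2)} .
$$

If the numerator is nonpositive, then $|Q|_*\le1$. If it is positive, we use $\det(G_1+G_2)\ge(\alpha_1+\alpha_2)^2$. With $\omega=\alpha_1/(\alpha_1+\alpha_2)$, this gives $|Q|_*\le\omega+\kappa\omega(1-\omega)\le\rho$. $\square$

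**Remark 1** *In Theorem 1, let $p\le3$ and keep the total demand fixed, as in [15]. Then transferring an amount $s$ from the individual users to the group changes each total link flow by at most $s/2$.*

For affine costs we can allow any number of groups. Let $W(s)\in\mathbb R_+^{\mathcal L}$ be the Wardrop link flow for the demand $s$.

**Theorem 2** *Let the network be series-parallel and let the costs belong to $\mathcal C_1$. Number the groups so that $d_1\ge\dots\ge d_N$. Put $s_j=(j+1)d_j+\sum_{i=j+1}^{N+1}d_i$ for $j\le N$ and $s_{N+1}=d_{N+1}$. Then the total link flow at equilibrium is*

$$
f=\sum_{j=1}^{N+1}w_jW(s_j). \tag{8}
$$

*Moreover, $|\Delta f_a|\le\|\Delta d\|_1$ for any two demand vectors.*

Proof. We have $s_j-s_{j+1}=(j+1)(d_j-d_{j+1})$ for $j<N$, and $s_N-s_{N+1}=(N+1)d_N$. By Lemma 1(i), the flows $W_j=W(s_j)$ are nonincreasing in $j$. Thus

$$
z_i=\sum_{j=i}^N\frac{W_j-W_{j+1}}{j+1}\quad(i\le N),\qquad z_{N+1}=W_{N+1}
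$$

are nonnegative link flows of values $d_i$. They split into paths because the network is acyclic. Their sum is (8), and

$$
f+z_i=\sum_{j<i}w_jW_j+\frac1iW_i\qquad(i\le N).
$$

The coefficients on the right sum to 1, and the costs are affine. So for each $i\le N+1$ the vector of lengths $\ell_i$ is a convex combination of $c(W_1),\dots,c(W_i)$. A path used by class $i$ has $W_1,\dots,W_i$ positive on all its links. It is therefore shortest for each of $c(W_1),\dots,c(W_i)$, and hence for $\ell_i$. Thus $z$ is an equilibrium, and it is unique by Lemma 1(ii).

For two demand vectors with the same ordering of the groups, (8) and Lemma 1(i) give $|\Delta f_a|\le\|U\Delta d\|_1\le\|\Delta d\|_1$. In general, cut the segment from $d$ to $\tilde d$ into pieces on which the ordering is constant, and add the bounds. $\square$

## 4 A uniqueness and continuity result

The static estimates now yield the entries 1 of the table.

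**Theorem 3** *Assume a), b), c) and one of the following:*

*(i) $N=0$;*

*(ii) the network is series-parallel and $p=1$;*

*(iii) the network is series-parallel, $N=1$ and $\nu\rho^h<1$, which is automatic if $p\le3$.*

*Then (1) has a continuous solution, and all solutions have the same class link flows almost everywhere.*

Proof. By Lemma 1 and Theorem 1, the static class link flows $z(t,d)$ are unique. They are locally bounded, and limits of static equilibria are static equilibria. Hence $z(t,d)$ is continuous.

Let $f(t,d)$ be the total flows. By Lemma 1(i), Theorem 2 and Theorem 1, respectively, the map $d\mapsto\delta(t,f(t,d))$ is a contraction of $(\mathbb R_+^{N+1},\|\cdot\|_1)$. Its constant is at most $\nu$ in cases (i) and (ii), and at most $\nu\rho^h$ in case (iii). It has a unique fixed point $d^*(t)$. The iterates starting from $0$ are continuous in $t$ and converge uniformly, so $d^*$ is continuous. By (3), every solution has the class link flows $z(t,d^*(t))$ almost everywhere.

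It remains to choose continuous path flows. Used links have positive length, so by (2) the flow of each class is acyclic. Decompose it by setting

$$
x_{r,i}=d_i\prod_{a\in r}\frac{z_{a,i}}{\text{flow of class } i\text{ leaving the tail of } a}, \tag{9}
$$

with $x_{r,i}=0$ if some $z_{a,i}$ on $r$ vanishes. Since $0\le x_{r,i}\le\min_{a\in r}z_{a,i}$, this decomposition depends continuously on $z$. By (3) it solves (1). $\square$

**Remark 2** *The bound $\nu<1$ cannot be relaxed. On a single link with $\delta(t,f)=(0,\dots,0,f)$, every volume of individual traffic is an equilibrium.*

## 5 Failure under arbitrarily weak feedback

The entries 0 of the table are covered by three families of games:

- (A) series-parallel networks, with $N\ge1$ and $p>3$;
- (B) series-parallel networks, with $N\ge2$ and $p>1$;
- (C) acyclic networks, with $N\ge1$ and $p\ge1$.

We build the examples by nesting small networks. A *power cost* is a function $b+kf^p$ with $b,k\ge0$. At a given positive flow, a power cost or an affine cost can be given any positive slope together with any sufficiently large value.

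**Definition 2** *A stage consists of an acyclic network with power costs or nonnegative nondecreasing affine costs, a positive demand vector, a static equilibrium that loads every link, and an output link used by every class. We require that:*

*(s1) each path not used by a class is strictly longer, for that class, than its used paths;*

*(s2) the equations stating that the used paths of each class carry its demand and have equal lengths have a nonsingular Jacobian with respect to the flows on the used paths.*

*The matrix of the stage is the derivative, determined by (s2), of the vector $z$ on the output link with respect to the demand.*

A sequence of stages is a *chain* if the output vector of each stage is a positive multiple of the demand of the next. It is a *cycle* if this also holds from the last stage to the first.

**Lemma 3** *Consider a chain with matrices $M_1,\dots,M_n$ and first demand $d^0$. There are acyclic networks with costs in $\mathcal C_p$, each with as many links as the stages together, with the following property. For $d$ near $d^0$ they have static equilibria whose class link flows are $C^1$ in $d$, and on a designated link $\partial z/\partial d\,(d^0)$ is as close as we wish to $M_n\cdots M_1$. If all the stages are series-parallel, or all have only power costs, the same is true of these networks.*

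Proof. We use induction on $n$, and we also show that the vector of the classes' distances from $O$ to $D$ is $C^1$ in $d$. Let $H$ be a network obtained from stages $2,\dots,n$. Let $\Lambda_H$ be its distance vector and $Z_H$ the vector on its designated link, both as functions of the demand. The output vector of stage 1 is $\tau$ times the demand of stage 2, for some $\tau>0$. (For $n=1$ we let $H$ be a single node, with $\Lambda_H=0$, $Z_H$ the identity and $\tau=1$, and we designate the output link.)

For $\eta>0$, replace each cost $c(f)$ of $H$ by $\eta c(f/\tau)$. This multiplies its demands and equilibrium flows by $\tau$ and its lengths by $\eta$. Replace the output link of stage 1 by the series composition of that link with the rescaled $H$. Add $\eta f^p$ to every cost of stage 1. All costs now lie in $\mathcal C_p$, and the structural claims are clear.

Consider the equations (s2) of stage 1 with the new costs. Add $\eta\Lambda_H(z/\tau)$ to the lengths of the output link, where $z$ is the vector on that link. These equations are $C^1$ in the flows, $d$ and $\eta$, and for $\eta=0$ they are those of the stage. The implicit function theorem gives a $C^1$ solution near $(d^0,0)$, with output vector $z(d,\eta)$. Positivity of the used flows and the strict inequalities (s1) persist.

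Routing $z(d,\eta)$ through $H$ at equilibrium therefore gives a static equilibrium of the new network, with $C^1$ link flows and distances. The designated link carries $\tau Z_H(z(d,\eta)/\tau)$. As $\eta\to0$, its derivative at $d^0$ tends to the derivative of $Z_H$ at the demand of stage 2, multiplied on the right by $M_1$. $\square$

**Theorem 4** *Fix $N$ and $p$ as in (A), (B) or (C). There are a demand vector $d^0$ and a class $i$ with $d_i^0>0$ such that, for every $A\ge2$, some game of the family with $O(\log A)$ links and costs in $\mathcal C_p$ has these two properties:*

*(i) every demand vector determines the class link flows;*

*(ii) $\partial f_a/\partial d_i\,(d^0)>A$ on some link $a$.*

*In case (A) all the costs can be power costs.*

Proof. Extra groups may be given zero demand, and $\mathcal C_p$ grows with $p$. We may thus assume $N=1$ in (A), $N=2$ and $p\le2$ in (B), and $N=p=1$ in (C). Property (i) then follows from Theorem 1 or Lemma 1(ii).

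Let $M$ be the product of the matrices of a cycle. Call the cycle *expanding* if there are $i$ and $\mu>1$ with $\mathbf 1^TM^ne_i\ge\mu^n$ for all large $n$ of some fixed parity. Applying Lemma 3 to $n$ repetitions of an expanding cycle gives (ii) with $n=O(\log A)$. So it suffices to find one expanding cycle in each case.

Suppose that $M$ has a simple real eigenvalue $\mu_0$ whose modulus exceeds 1 and the moduli of the other eigenvalues. Let $\Pi$ be its spectral projection, so that $M^n=\mu_0^n(\Pi+o(1))$. Then the cycle is expanding if

$$
\mathbf 1^T\Pi\text{ has a positive entry,}\qquad\text{or}\qquad \mu_0<0\text{ and }\mathbf 1^T\Pi\ne0 . \tag{10}
$$

These hypotheses persist under small perturbations of $M$. In (A) and (B) we write demands, flows and matrices in the variables $v$. Returning to the variables $z$ multiplies the row $\mathbf 1^T\Pi$ on the right by $U$.

*Case (A).* Here $\kappa>1$. Let $\omega=(1+\kappa)/(2\kappa)\in(0,1)$, so that $\omega+\kappa\omega(1-\omega)=\rho>1$. Let $\varepsilon>0$ be small. For a nonconstant power cost, (5) holds with $\theta=\kappa z_1/f$.

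The first stage has two parallel links with power costs of equal value. The output link has $z=(\omega,\varepsilon\omega)$ and slope $1-\omega$. The other link has $z=(1-\omega,\ 1/\varepsilon-\varepsilon\omega)$ and slope $\omega$. Both have $z_1c'=\omega(1-\omega)$, so this is an equilibrium for the demand $(1,1/\varepsilon)$. By (5), the links have Jacobians $(1-\omega)(I+\theta B)$ and $\omega(I+\theta'B)$, where $\theta\to\kappa$ and $\theta'\to0$ as $\varepsilon\to0$. Their sum is invertible, which gives (s2), and

$$
M_1=\big(I+((1-\omega)\theta+\omega\theta')B\big)^{-1}\omega(I+\theta'B)=\omega I-\omega(1-\omega)(\theta-\theta')B .
$$

The second stage also has two parallel links. The output link has a power cost of slope 1 and $z=(\varepsilon^2,\varepsilon)$. The other link has $z=(1-\varepsilon^2,0)$ and a constant cost, equal to the length $\ell_1$ of the output link. This is an equilibrium for the demand $(1,\varepsilon)$, and (s1) holds. A variation $V$ of the demand produces a variation $\xi$ on the output link with

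$$
\xi_2=V_2,\qquad \xi_1+\theta''(\xi_1+\xi_2)=0,\qquad\theta''=\frac{\kappa\varepsilon}{1+\varepsilon}.
$$

So (s2) holds, and $M_2\to E_2$ as $\varepsilon\to0$.

The two stages form a cycle, and

$$
M_2M_1\to M_0=\begin{pmatrix}0&0\\ \rho-\omega&\rho\end{pmatrix}.
$$

The limit has eigenvalues $\rho$ and $0$, with $\Pi=M_0/\rho$, and the row $\mathbf 1^T\Pi U$ is positive. By (10), the cycle is expanding for small $\varepsilon$.

*Case (B).* In (4), an affine cost has $q=0$, while a nonconstant power cost has

$$
q=\frac{p-1}{f}\Big(\frac{z_1}2,\ \frac{2z_2-z_1}6,\ -\frac{z_1+z_2}3\Big).
$$

Take nodes $O,P,D$, an output link $(P,D)$ of zero cost, and the following links. Here $y>0$, $C$ is large and $\varepsilon$ is small.

| Link | $z$ | Value of the cost | Slope |
|---|---|---|---|
| $1=(O,P)$ | $(1-\varepsilon+\varepsilon^2,\ 1-\varepsilon,\ y)$ | $C$ | $1$ |
| $2=(O,P)$ | $(1-\varepsilon-\varepsilon^2,\ 0,\ 0)$ | $C+1-\varepsilon+\varepsilon^2$ | $0$ |
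| $3=(O,D)$ | $(2\varepsilon,\ \varepsilon,\ 0)$ | $C+1-\varepsilon-\varepsilon^2$ | $\varepsilon$ |

For class 1 all three paths have equal length. For class 2 the paths through links 1 and 3 have length $C+1-\varepsilon$, and the remaining path is longer. For class 3 the path through link 1 is strictly shortest. So we have an equilibrium satisfying (s1). Its demand is $(2,1,y)$, and its output vector is proportional to $(2,1,y/(1-\varepsilon))$.

Let $q$ and $q'$ belong to links 1 and 3, and note that $q'_2=0$. Let $\xi$ and $\zeta$ be the variations on these links caused by a variation $V$ of the demand. Link 2 keeps the length of class 1 constant, and its flow is determined by conservation. The remaining linearized equations are

$$
\xi_1+q_1\mathbf 1^T\xi=0,\qquad \zeta_1+q_1'(\zeta_1+\zeta_2)=0,\qquad \xi_2+q_2\mathbf 1^T\xi=\varepsilon\zeta_2,
$$

$$
\xi_2+\zeta_2=V_2,\qquad\xi_3=V_3,\qquad\zeta_3=0 .
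$$

In the limit $\varepsilon\to0$, $y\to1$ they have the unique solution given by

$$
\xi_2=-\beta V_3,\qquad\zeta=(V_2+\beta V_3)(-\gamma,1,0),\qquad \beta=\frac{q_2}{1+q_1+q_2},\qquad\gamma=\frac{q_1'}{1+q_1'} .
$$

Hence (s2) holds near the limit. The output variation is $V-\zeta$. We use two versions of this stage.

1. Link 1 has a power cost and link 3 an affine cost. Then $q_2\to(p-1)/18$, and the limiting matrix is $V\mapsto(V_1,-\beta V_3,V_3)$ with $\beta>0$.
2. Link 1 has an affine cost and link 3 a power cost. Then $q_1'=(p-1)/3$, and the limiting matrix is $V\mapsto(V_1+\gamma V_2,0,V_3)$ with $\gamma>0$.

The first version followed by the second gives a map $J$ with

$$
J^mV=(V_1-m\beta\gamma V_3,\ 0,\ V_3).
$$

To turn this linear growth into exponential growth, we need a stage that feeds $V_1$ back into $V_3$. Take two parallel links with costs of equal value and slope 1. The output link has a power cost and $z=(1,\frac12,\frac12)$. The other link has an affine cost and $z=(1,\frac12,(1-\varepsilon)^{-2m}-\frac12)$. With $q''$ belonging to the output link, this is a stage with matrix

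$$
S=(2I+q''\mathbf 1^T)^{-1}=\tfrac12I-\tfrac14q''\mathbf 1^T,\qquad S_{31}=-\tfrac14q''_3>0 .
$$

Follow it by $2m$ stages that alternate the two versions above, with $y=1,(1-\varepsilon)^{-1},\dots,(1-\varepsilon)^{-(2m-1)}$. This is a cycle, and its product tends to $J^mS$ as $\varepsilon\to0$.

The range of $J^mS$ lies in the plane $V_2=0$, on which $J^mS$ acts as

$$
\begin{pmatrix}1&-m\beta\gamma\\0&1\end{pmatrix}\begin{pmatrix}S_{11}&S_{13}\\S_{31}&S_{33}\end{pmatrix}.
$$

The determinant does not depend on $m$, and the trace tends to $-\infty$. So $J^mS$ has a simple eigenvalue $\mu_0\to-\infty$, while its other eigenvalues tend to $0$. The corresponding eigenvector satisfies $V_2=0$ and $(\mu_0-S_{33})V_3=S_{31}V_1$. For large $m$ it thus has $\mathbf 1^TV\ne0$, and so $\mathbf 1^T\Pi\ne0$. Fix such an $m$, and then a small $\varepsilon$. By (10), the cycle is expanding.

*Case (C).* Section 6 exhibits an affine stage that forms a cycle by itself. Its matrix (12) is positive and has $M_{22}>6/5$. Hence $\mathbf 1^TM^ne_2\ge(6/5)^n$. $\square$

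**Theorem 5** *Fix $N$ and $p$ as in (A), (B) or (C). For every sufficiently small $\nu>0$, the family contains a game with $O(\log(1/\nu))$ links, time-independent costs in $\mathcal C_p$, and demands*

$$
\delta_i(t,f)=d_i^0\,\frac tT+\nu f_a,\qquad\delta_j(t,f)=d_j^0\quad(j\ne i),
$$

*with the following properties. The class link flows are unique for every fixed demand. Problem (1) has infinitely many solutions with distinct link flows. In none of them does $f_a$ agree almost everywhere with a continuous function.*

Proof. Take $d^0$ and $i$ from Theorem 4, put $s_0=d_i^0$, and let $\nu<s_0/(2\|d^0\|_1)$. Use the game given by that theorem for $A=1/\nu$. Let $\bar f(s)$ be the flow on $a$ when $d_i=s$ and the other demands are those of $d^0$. By uniqueness, $\bar f$ is continuous. By (3) and (9), the link flows of the solutions of (1) correspond to the measurable functions $s(t)\ge0$ with

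$$
\Gamma(s(t))=s_0t/T\quad\text{a.e.},\qquad\text{where }\Gamma(s)=s-\nu\bar f(s). \tag{11}
$$

For $s\ge s_0$ the total demand is at most $s\|d^0\|_1/s_0$, so $\Gamma(s)\ge s/2$. Also $\bar f(s_0)>0$, since $\bar f\ge0$ and $\bar f'(s_0)>1/\nu$. Thus

$$
\Gamma(0)\le0<\Gamma(s_0)<s_0,\qquad\Gamma'(s_0)<0 .
$$

It follows that (11) has a root for every $t$, and at least three roots for all $t$ in an interval. The smallest and the largest root are bounded monotone functions of $t$. Switching from one to the other at any time in that interval gives infinitely many solutions.

Suppose that $f_a$ has a continuous version. Then $s(t)=s_0t/T+\nu f_a(t)$ is continuous and satisfies (11) for every $t$, so it is injective. Since $s(0)<s_0\le s(T)$, it is increasing. Therefore $\Gamma$ is increasing on $[s(0),s_0]$, which contradicts $\Gamma'(s_0)<0$. $\square$

**Remark 3** *These games also satisfy c) with any larger constant, so no $\nu>0$ is admissible for the whole family. The feedback involves one link and one class, so this conclusion does not depend on which of the usual norms are used in c). For one group user on series-parallel networks, Theorem 3(iii) shows that the order $\log(1/\nu)$ of the number of links is optimal. Case (A) includes the quartic costs $b+kf^4$ commonly used for road traffic, for which $\rho=25/24$.*

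## 6 Numerical example

We describe the stage used in case (C). There is one group user. The nodes are $O,P_1,P_2,P_3,D$, the output link is $a=(P_3,D)$, and the costs are as follows.

| Link | Cost | Link | Cost |
|---|---|---|---|
| $(O,P_1)$ | $25f$ | $(P_1,D)$ | $30.5$ |
| $(O,P_2)$ | $115.5$ | $(P_2,D)$ | $10f$ |
| $(O,P_3)$ | $20f+84.5$ | $(P_3,D)$ | $f+28$ |
| $(P_1,P_2)$ | $0$ | $(P_1,P_3)$ | $0$ |

For $d=(3,3)$, the next table lists all the paths and exhibits an equilibrium satisfying (s1).

| Path | Group flow | Individual flow | Group length | Individual length |
|---|:-:|:-:|:-:|:-:|
| $OP_1D$ | $x_1=1$ | $0$ | $155.5$ | $130.5$ |
| $OP_2D$ | $x_2=1$ | $0$ | $155.5$ | $145.5$ |
| $OP_3D$ | $x_3=1$ | $0$ | $155.5$ | $134.5$ |
| $OP_1P_2D$ | $0$ | $y_2=2$ | $165$ | $130$ |
| $OP_1P_3D$ | $0$ | $y_3=1$ | $156$ | $130$ |

The output vector $(x_3,y_3)=(1,1)$ is proportional to $d$. The linearized length equations are

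$$
25(2\dot x_1+\dot y_2+\dot y_3)=10(2\dot x_2+\dot y_2)=42\dot x_3+\dot y_3,\qquad 10(\dot x_2+\dot y_2)=\dot x_3+\dot y_3 .
$$

They give, with exact decimals,

$$
\dot x_1=2.84\,\dot x_3-0.53\,\dot y_3,\qquad\dot x_2=4.1\,\dot x_3,\qquad\dot y_2=-4\,\dot x_3+0.1\,\dot y_3 .
$$

Hence $\dot d_1=7.94\,\dot x_3-0.53\,\dot y_3$ and $\dot d_2=-4\,\dot x_3+1.1\,\dot y_3$. This system is invertible, so (s2) holds, and

$$
M=\frac1{6.614}\begin{pmatrix}1.1&0.53\\4&7.94\end{pmatrix}. \tag{12}
$$

In particular $\partial f_a/\partial d_2=8.47/6.614\approx1.28$, which is impossible for Wardrop users alone.

A single stage already shows the effect of feedback. The proof of Lemma 1(ii) determines the flows on the four links with increasing cost, and conservation determines the others. Take $T=1$ and

$$
\delta_1=3,\qquad\delta_2=3t+\tfrac9{10}f_a .
$$

The individual demand $s$ must satisfy $\Gamma(s)=3t$, where $\Gamma(s)=s-\frac9{10}\bar f(s)$. Here $\Gamma(0)\le0$, $\Gamma(3)=6/5$, $\Gamma'(3)=-1009/6614$, and $\Gamma(s)\to\infty$ as $s\to\infty$. So there are at least three equilibria at every time near $t=2/5$. One of them is

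$$
s(t)=3-\frac{19842}{1009}\Big(t-\frac25\Big).
$$

Along this branch, the volume of individual traffic falls while its exogenous part $3t$ rises.

## 7 Conclusions

For uncapacitated networks with a common origin and destination, we determined how much demand feedback the mixed equilibrium tolerates. Over all networks, or over all series-parallel networks, and for each degree and number of groups, either every $\nu<1$ gives unique and continuous link flows or no positive $\nu$ guarantees them.

The threshold $p=3$ also appears in conditions for monotonicity [8, 15]. Monotonicity alone does not explain our results, however. The examples in cases (B) and (C) are strictly monotone in the class link flows and still amplify without bound.

Several questions remain open. For one group user and $p>3$, our proofs place the worst amplification per level of depth between $\sqrt\rho$ and $\rho$, and we do not know its exact value. We have not classified games without individual users. Nor have we treated the path capacities and class-dependent service rates allowed in [14].
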